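# How Much Feedback Must a User Read? Non-Adaptive Partitioning over Noisy Boolean Multiaccess Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wei, Wang, Vaidyanathan and Yuan proposed coordinating $K$ active users out of $N$ by placing them in $K$ distinct groups instead of identifying them. Their decoders read the whole channel feedback. We ask how much of it has to be read when transmissions are non-adaptive and each user may inspect feedback bits in any order. Fix a binary noise channel of positive capacity, and let $K\to\infty$ with $N\ge 2K$. At error probability $K^{-2}$, the optimal average number of bits read by an active user is $\Theta(\sqrt K)$, whereas identification needs $\Omega(K\log(N/K))$. The construction uses $O(K\log K)$ slots, and the lower bound allows arbitrarily many. With $r\le K/\log^2K$ spare groups, the optimum is $\Theta(K/(r+\sqrt K))$. Without spare groups we prove two further bounds. If the error probability is only assumed to be at most $10^{-4}$, the average is still at least $K^{1/7-o(1)}$. If $N\ge K^5$ and the expected number of colliding pairs is at most $1/5$, the worst-case number of bits read is at least $(\frac12-o(1))K\log_2K$. The constant $\frac12$ is attained on the noiseless channel with polynomially many slots.

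**Index terms:** partition problem, noisy Boolean channel, local decoding, beeping model.

## I. Introduction

A user waiting for a shared channel needs to learn only its own turn. Wu et al. [1], [2] built a reservation method on this observation, expecting it to be cheaper than finding out who is active. We measure the saving by the amount of feedback that a user must examine, and show that it is polynomially large but limited.

**The Partition Problem:** A uniformly random set of $K$ out of $N$ users is active. Each active user must choose a group in $[K]=\{1,\dots,K\}$, and the choices must be distinct. We also allow $r$ spare groups. The problem of [1] is the case $r=0$.

**The Channel:** Active users transmit according to a matrix fixed in advance. Each slot produces the OR of the transmissions, corrupted by memoryless noise. This feedback is common to all users.

**Our Approach and Main Results:** In [1], one number $T$ is both the length of the reservation stage and the number of bits that every decoder reads. We separate these two costs. The following results hold for large $K$.

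1. Over every fixed channel of positive capacity, and for every $N$, there is a scheme with $T=O(K\log K)$ and polynomially small error in which an active user reads $O(\sqrt K)$ bits on average (Theorem 1). The bits may be read in any order. Reading them in time order costs a constant factor without noise, and at most a factor $O(\log K)$ with noise.
2. For $N\ge2K$ and error at most $K^{-2}$, every scheme needs $\Omega(\sqrt K)$ reads on average, whatever its length (Theorem 2). With $r\le K/\log^2K$ spare groups, the two bounds match at $\Theta(K/(r+\sqrt K))$. For $r=0$ and error at most $10^{-4}$, we prove the weaker lower bound $K^{1/7-o(1)}$.
3. For $r=0$, $N\ge K^5$ and at most $1/5$ colliding pairs in expectation, the worst-case number of reads is at least $(\frac12-o(1))K\log_2K$. This is sharp without noise (Theorem 3).

Noise is the main obstacle to the upper bound. Decoding every count reliably would cost a factor $\log K$. Our users instead work with cheap, shared and possibly wrong counts, and repair the errors through a sequence of increasingly accurate ones. For the lower bounds, we run the scheme with too many active users. Collisions are then forced, and we show that two users who read little cannot notice the surplus.

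**Prior Work:** The information content of a partition was studied by Hajek [3], and the feedback needed from a base station that knows the active set by Kang and Yu [4]. The non-adaptive Boolean model is from [1], [2]. For $K=2$, [1] gives upper and lower bounds proportional to $\log N$ on the length required by Bernoulli codes under a particular decoding criterion. We study growing $K$ and arbitrary codes, and do not revisit those constants.

With adaptive transmissions and no noise, the problem is known as naming a beeping channel. Chlebus, De Marco and Talo [5] showed that it takes $\Theta(K\log K)$ slots. Andriambolamalala and Ravelomanana [6] showed that each user need be awake for only $O(\log^2K)$ of them. As in those papers, we use random labels to remove the dependence on $N$.

The closest mathematical precedents concern extra head rules. The stack matching that we use goes back to Meshalkin [7]; see Holroyd and Peres [9]. Holroyd and Liggett [8] proved that the radius examined by an extra head rule on $\mathbb Z^d$ exceeds $x$ with probability $\Omega(x^{-d/2})$. A square root also governs linear probing in a full hash table [10]. Our converse differs in that it has no underlying geometry, permits arbitrary OR queries, and assumes correctness for only one number of active users. We also borrow threshold decoding [11], binary splitting [12], and the fixing of frequently read coordinates, which is familiar from bit-probe lower bounds [13].

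Section II gives the model and the code, and Section III the decoder. Sections IV and V state the upper and lower bounds. Section VI compares them with other approaches, and Section VII concludes. The theorems are proved in the appendices.

## II. System Model and Random Coding

### A. Formulation

Logarithms are natural unless a base is shown. The letter $C$ denotes constants that may change from line to line, and $K$ is always sufficiently large.

Let $\mathcal G$ be a uniform $K$-subset of $[N]$, and let $\mathbf X=[x_{i,t}]\in\{0,1\}^{N\times T}$. The noiseless value of slot $t$ is $y_{0,t}=\bigvee_{i\in\mathcal G}x_{i,t}$. The feedback $y_t$ is obtained by changing $0$ to $1$ with probability $q_{10}$, and $1$ to $0$ with probability $q_{01}$, independently across slots.

A *scheme* consists of $\mathbf X$ and a decision tree for each user $i$. The tree reads entries of $\mathbf y$, choosing each position from the values already seen, and outputs $z_i\in[K+r]$. Let $L_i$ be the number of entries read. The costs are
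$$
\bar L=\frac1K\,\mathbb E\sum_{i\in\mathcal G}L_i,\qquad L_{\max}=\text{the largest depth of a tree}.
$$
A scheme is *forward* if every tree reads slots in increasing time order, so that a user can sleep through the others.

Two active users *collide* if they output the same group. Let $P_e$ be the probability of a collision, as in [1], and let $D$ be the expected number of colliding pairs. Then
$$
P_e\le D\le\tbinom K2P_e. \tag{1}
$$

### B. Random Coding

Fix $\alpha>0$ and a channel with $q_{10}+q_{01}\neq1$. By complementing the feedback if necessary, assume $q_{10}+q_{01}<1$. Put
$$
\delta=(1-q_{10}-q_{01})/64,\qquad A=\lceil8/\delta^2\rceil,\qquad w_\ell=2^\ell .
$$
Let $\Lambda$ be the least integer with $w_\Lambda\ge3(\alpha+4)\log K$. All random choices below are independent and are part of the code.

Each user receives a uniform *bucket* in $[K]$. Let $n_j$ be the number of active users in bucket $j$. For each *level* $1\le\ell\le\Lambda$, write $w=w_\ell$ and proceed as follows.

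1. **Addresses.** Each user receives a uniform label in $[4^w]$. Its *address* is the pair consisting of its bucket and its label.
2. **Transmission.** Cut $[K]$ into *cells* of $w$ consecutive buckets, the last possibly shorter. Each cell has its own $Aw$ frames of $w$ slots. Every address of the cell chooses one uniform slot per frame. A user transmits in the slots of its address.
3. **Counting.** List an address if at least a fraction $1-q_{01}-\delta/2$ of its slots have feedback $1$. If a cell lists more than $3w$ addresses, empty its list. Let $\hat n_{\ell,j}$ be the number of listed addresses in bucket $j$.

Level $\ell$ occupies $O(Kw_\ell)$ slots, so $T=O(K\log K)$.

Even a small bias in these counts would accumulate over $K$ buckets, so we remove it. In the *Poisson model*, the $n_j$ are independent Poisson variables of mean one, and everything else is generated as above. Let $\mu$ be the mean of $\hat n_{\ell,j}$ in that model, averaged over the code as well. One coin for each pair $(\ell,j)$ acts as follows:

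- If $\mu\le1$, it adds one to $\hat n_{\ell,j}$ with probability $1-\mu$.
- If $\mu>1$, it replaces $\hat n_{\ell,j}$ by zero with probability $1-1/\mu$.

Call the result $\tilde n_{\ell,j}$, and set $\tilde n_{0,j}=1$. Finally, put $\rho_\ell=r/(Kw_\ell)$ and define
$$
a_{\ell,j}=\tilde n_{\ell,j}+\lfloor j\rho_\ell\rfloor-\lfloor(j-1)\rho_\ell\rfloor,\qquad 0\le\ell\le\Lambda. \tag{2}
$$
For $\ell\geq1$, any user can compute $a_{\ell,j}$ from the slots of one cell. The numbers $a_{0,j}$ are known in advance and sum to $K+r$.

## III. A Token Matching Approach for Decoding

### A. Token view

The *tokens* of level $\ell$ are the pairs $(j,k)$ with $1\le k\le a_{\ell,j}$. For $\ell\ge1$ we give them *parents* at level $\ell-1$.

If $(j,k)$ exists at both levels, its parent is the token $(j,k)$ of level $\ell-1$. The other tokens of level $\ell$ are *new*, and the other tokens of level $\ell-1$ are *vacated*. Go through the new and vacated tokens in lexicographic order. Push each new token onto a stack. At each vacated token, pop the top of the stack if there is one, and make the vacated token its parent. Tokens left on the stack are *orphans*.

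Distinct tokens have distinct parents. The parent of a token depends only on the counts from its own bucket to its parent's bucket. The stack height after bucket $j$ is
$$
H_{\ell,j}=\max_{0\le i\le j}\sum_{u=i+1}^j(a_{\ell,u}-a_{\ell-1,u}). \tag{3}
$$

Next we assign groups to tokens, injectively within each level. At level $0$, number the tokens $1,\dots,K+r$. At level $\ell\ge1$, a token whose parent has a group inherits it. All other tokens are *residual*. In lexicographic order, they receive the smallest groups still unused at level $\ell$, while any remain.

The number of level-$\ell$ tokens left without a group is therefore
$$
U_\ell=\Big(\sum_ja_{\ell,j}-K-r\Big)^+, \tag{4}
$$
and at most $H_{\ell,K}+U_{\ell-1}$ tokens of level $\ell$ are residual.

### B. A local decoding method

1. The user reads its own cell at level $\Lambda$. If its address is the $k$-th listed address of its bucket $j$, it takes the token $(j,k)$.
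2. It follows parents downward, finding each by scanning to the right. If it reaches level $0$, it outputs that token's group.
3. If it reaches an orphan at level $\ell$, it reads all slots of levels at most $\ell$ and computes the assignment at level $\ell$. If its ancestor there has a group, it outputs that group. Otherwise its ancestor at level $\ell+1$ is residual, and it repeats this step at that level.

A user that obtains no token or no group outputs $1$. In every other case, the output is the group of its level-$\Lambda$ token.

*Remark.* The assignment is injective whatever the counts are. Errors below level $\Lambda$ can lengthen a search, but they cannot cause a collision.

## IV. Main Result: A Sufficient Number of Reads

**Theorem 1.** *Fix $\alpha>0$ and a channel with $q_{10}+q_{01}\ne1$. There is a constant $C$ such that, for all large $K$, all $N\ge K$ and all $0\le r\le K$, some scheme satisfies*
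$$
T\le CK\log K,\qquad P_e\le K^{-\alpha},\qquad \bar L\le C\Big(\frac K{r+\sqrt K}+\log^2K\Big).
$$

The proof is in Appendix A. For $r=0$, it rests on two estimates.

1. The total distance scanned at a level is at most the sum of the stack heights. These are governed by a centered random walk and have mean $O(1+e^{-w_\ell/32}\sqrt K)$.
2. Scanning at level $\ell$ costs $O(w_\ell)$ reads per bucket. Since $\sum_\ell w_\ell e^{-w_\ell/32}$ converges, the accurate levels add only a constant factor.

**Corollary 1.** *On the noiseless channel, Theorem 1 holds with a forward scheme. On every fixed channel with $q_{10}+q_{01}\ne1$, it holds with a forward scheme if the bounds on $T$ and $\bar L$ are multiplied by $\log K$.*

*Proof.* Without noise, copies of a slot have equal values. For $\ell=\Lambda,\dots,1$, send a copy of the cells of levels $\ell$ and $\ell-1$, sorted by their left endpoints. These serve steps 1 and 2 of the decoder. Then, for $\ell=1,\dots,\Lambda$, send a copy of all levels at most $\ell$. These serve step 3. The length is $O(K\sum_\ell w_\ell)=O(K\log K)$, and the cost bound (8) in Appendix A already counts repeated reads.

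With noise, take this noiseless scheme with error $K^{-\alpha-1}$, repeat each slot $O(\log K)$ times, and threshold the repetitions. By Hoeffding's inequality, all slots are recovered except with probability $K^{-\alpha-2}$. The exceptional event contributes $o(1)$ to $\bar L$. ∎

## V. Necessary Conditions for Arbitrary Schemes

The lower bounds in this section hold for every channel, including the noiseless one, and for every $T$.

**Theorem 2.** *Let $N\ge2K$.*

*(a) There is an absolute constant $c>0$ with the following property. For fixed $\beta<1/2$ and large $K$, every scheme with $r$ spare groups and $D\le K^\beta$ satisfies*
$$
\bar L\ge\frac{cK}{r+\sqrt K}-1 .
$$
*In particular, this holds when $P_e\le K^{-2}$.*

*(b) Every scheme with $r=0$ and $P_e\le10^{-4}$ satisfies $\bar L\ge K^{1/7-o(1)}$.*

The proof is in Appendix B. Part (a) fails for $\beta>1/2$. Indeed, take Theorem 1 with $\alpha=2$, and merge group $K+i$ with group $i$ for $1\le i\le r$. This gives a scheme with no spare groups, the same $\bar L$, and $D\le r+1$.

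The worst-case cost is much larger than the average.

**Theorem 3.** *Let $r=0$.*

*(a) If $N\ge K^5$, every scheme with $D\le1/5$ satisfies $L_{\max}\ge(\frac12-o(1))K\log_2K$.*

*(b) On the noiseless channel, for every $N\ge K$, some scheme satisfies $T=O(K^3\log^2K)$, $D\le1/\log K$ and $L_{\max}\le(\frac12+o(1))K\log_2K$.*

The proof is in Appendix C. The factor $\frac12$ appears because a collision involves two users, who can divide the reading between them.

## VI. Comparison

Suppose that each active user must identify $\mathcal G$, with error probability $\varepsilon$. Given one active user, the rest of $\mathcal G$ is uniform over $\binom{N-1}{K-1}$ possibilities. The entropy of a leaf of a binary tree is at most its expected depth, so Fano's inequality gives
$$
\bar L\ge(1-\varepsilon)\log_2\tbinom{N-1}{K-1}-1 .
$$
For $N\ge2K$ and $r=0$, the costs compare as follows.

| Task | Channel and error | Average reads |
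|---|---|---|
| Identification | any channel, error at most $1/2$ | $\Omega(K\log(N/K))$ |
| Non-adaptive partition | fixed positive capacity, error $K^{-2}$ | $\Theta(\sqrt K)$ |
| Adaptive naming [6] | noiseless, vanishing error | $O(\log^2K)$ |

Thus the advantage of partitioning anticipated in [1] is polynomial in $K$ under this measure. Theorem 2(b) also shows that adaptive transmission is essential for the polylogarithmic cost in [6], even at small constant error.

Finally, a tree never needs to read more than $T$ entries, so Theorem 3(a) bounds $T$ from below. For $r=0$, $N\ge K^5$ and $P_e\le K^{-2}$, the scheme of Theorem 1 is therefore order-optimal in $T$, $\bar L$ and $L_{\max}$ simultaneously.

## VII. Conclusion

For $N\ge2K$ and error $K^{-2}$, non-adaptive partitioning over a fixed channel of positive capacity has average reading cost $\Theta(\sqrt K)$. Two questions remain open. At small constant error, we place the exponent only between $1/7$ and $1/2$. For forward schemes on noisy channels, our bounds differ by a factor $\log K$.

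## Appendix A: Proof of Theorem 1

Expectations include the random code until the last step. Constants may depend on $\alpha$ and on the channel. Put $\xi_{\ell,j}=\tilde n_{\ell,j}-n_j$, and regard single buckets as the cells of level $0$.

### A. Errors in one cell

A cell of level $\ell\ge1$ is *correct* if its active users have distinct addresses and its list consists exactly of these addresses.

**Lemma 1.** *In both the actual and the Poisson model, a cell of level $\ell\ge1$ is incorrect with probability at most $Ce^{-w_\ell}$, and each coin acts with probability at most $Ce^{-w_\ell/3}$. In the Poisson model, for every $\ell\ge0$, the errors in different cells of level $\ell$ are independent, and*
$$
\mathbb E\xi_{\ell,j}=0,\qquad \mathbb E\Big(\sum_{j\in\text{cell}}|\xi_{\ell,j}|\Big)^4\le\sigma_\ell^4,\qquad\text{where }\sigma_\ell=Ce^{-w_\ell/16}.
$$

*Proof.* Independence and centering hold by construction, and level $0$ is immediate. Let $w=w_\ell\ge2$, and let $n$ be the number of active users in the cell. It is binomial or Poisson with mean at most $w$, so
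$$
\Pr(n>3w)\le(e^2/27)^w\le e^{-w}.
$$
Given $n\le3w$, two labels coincide with probability at most $\binom{3w}24^{-w}\le Ce^{-w}$.

Now condition on at most $3w$ used addresses. In each frame, the slot of a used address has feedback $1$ with probability $1-q_{01}$. The slot of an unused address is silent with probability at least $(1-1/w)^{3w}\ge1/64$, so it has feedback $1$ with probability at most $1-q_{01}-\delta$.

Frames are independent. By Hoeffding's inequality, some address is misclassified with probability at most $w4^we^{-Aw\delta^2/2}\le e^{-w}$. This proves the first claim.

Within the cell, $\sum_j|\hat n_{\ell,j}-n_j|$ is at most $3w+n$, and it vanishes if the cell is correct. By Cauchy–Schwarz, its fourth moment in the Poisson model is at most $Cw^4e^{-w/2}\le Ce^{-w/3}$. The errors are integers, so $|\mu-1|\le Ce^{-w/3}$. This bounds the probability that a coin acts.

The coins of one cell change its counts by at most $3w^2$ in total. The fourth moment of that change is at most $Cw^9e^{-w/3}\le Ce^{-w/4}$, and the last claim follows. ∎

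### B. Accumulated errors

Define
$$
M^\pm_{\ell,j}=\max_{0\le i\le j}\sum_{u=i+1}^j\big(\pm\xi_{\ell,u}-\rho_\ell/4\big).
$$

**Lemma 2.** *In the actual model, $\mathbb EM^\pm_{\ell,j}\le Ce^{-w_\ell/16}K/(r+\sqrt K)$.*

*Proof.* Fix $\ell$ and $j$, and write $\sigma=\sigma_\ell$. Let $W_n$ be the largest absolute sum of $\xi_{\ell,u}$ over an interval that ends at $j$ and has length at most $n$. We claim that
$$
\mathbb EW_n^4\le C\sigma^4n^2. \tag{5}
$$

Consider first the Poisson model. Cell boundaries cut the longest such interval into at most $n$ independent pieces. Their sums are centered and have fourth moments at most $\sigma^4$. The total has fourth moment at most $3n^2\sigma^4$, and Doob's inequality gives the same order for the largest sum of whole pieces counted from $j$. The maximal contribution of an incomplete piece has fourth moment at most $n\sigma^4$. This proves (5) in the Poisson model.

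The actual counts are the Poisson counts conditioned on their total being $K$. On a set $J$ of at most $K/2$ buckets, their density with respect to the Poisson law is
$$
\frac{\Pr\big(\mathrm{Poi}(K-|J|)=K-\sum_{u\in J}n_u\big)}{\Pr(\mathrm{Poi}(K)=K)}\le C,
$$
by Stirling's formula. Given the counts, the two models agree. The cells meeting an interval of length at most $K/4$ contain at most $K/2$ buckets, so (5) transfers for $n\le K/4$. Any longer interval splits into at most five such intervals, which proves (5) in general.

In particular, $\mathbb EM^\pm_{\ell,j}\le\mathbb EW_K\le C\sigma\sqrt K$. If $r>0$, put $\rho=\rho_\ell/4$ and group the intervals by dyadic length. Since $\mathbb E(W-x)^+\le\min\{\mathbb EW,\mathbb EW^4/x^3\}$,
$$
\mathbb EM^\pm_{\ell,j}\le\sum_{t\ge0}\mathbb E\big(W_{2^{t+1}}-2^t\rho\big)^+
\le C\sum_{t\ge0}\min\Big\{\sigma2^{t/2},\frac{\sigma^4}{2^t\rho^3}\Big\}\le\frac{C\sigma^2}\rho .
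$$
The last step splits the sum at $2^t=\sigma^2/\rho^2$. As $\sigma^2/\rho=4\sigma^2w_\ell K/r$, the two bounds together prove the lemma. ∎

### C. Completing the proof

We have $\rho_{\ell-1}-\rho_\ell=\rho_\ell\ge(\rho_\ell+\rho_{\ell-1})/4$. Hence (2) and (3) give
$$
H_{\ell,j}\le2+M^+_{\ell,j}+M^-_{\ell-1,j}. \tag{6}
$$
Since $\sum_jn_j=K$, equation (4) gives $U_0=0$ and, for $\ell\ge1$,
$$
U_\ell\le\Big(\sum_j\xi_{\ell,j}-r/2\Big)^+\le M^+_{\ell,K}. \tag{7}
$$

Let $\mathcal S$ be the event that all cells of level $\Lambda$ are correct and no coin of that level acts. By Lemma 1,
$$
\Pr(\mathcal S^c)\le CKe^{-w_\Lambda/3}\le K^{-\alpha-2}.
$$
On $\mathcal S$, the active users take distinct tokens. Level $\Lambda$ then has at most $K+r$ tokens, so all of them have groups and there is no collision.

On $\mathcal S$, distinct users also have distinct ancestors at every level. Finding the parent of a level-$\ell$ token takes $O(w_\ell^2+w_\ell d)$ reads, where $d$ is the distance to the parent's bucket, or to bucket $K$ for an orphan. Such a token contributes to at least $d$ of the heights $H_{\ell,j}$, so these distances sum to at most $\sum_jH_{\ell,j}$.

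Step 3 at level $\ell$ takes $O(Kw_\ell)$ reads. It is performed only by users whose ancestor at that level is residual. Consequently, on $\mathcal S$,
$$
\sum_{i\in\mathcal G}L_i\le C\sum_{\ell=1}^\Lambda\Big(Kw_\ell^2+w_\ell\sum_jH_{\ell,j}+Kw_\ell(H_{\ell,K}+U_{\ell-1})\Big). \tag{8}
$$
Outside $\mathcal S$ we use $L_i\le T$. Lemma 2 and (6)–(8) show that the mean of $\bar L$ over the code is at most
$$
C\sum_{\ell=1}^\Lambda\Big(w_\ell^2+w_\ell e^{-w_\ell/32}\frac K{r+\sqrt K}\Big)+o(1)
\le C\Big(\log^2K+\frac K{r+\sqrt K}\Big).
$$
By Markov's inequality, some code has both $\bar L$ and $P_e$ at most three times their means. ∎

## Appendix B: Proof of Theorem 2

### A. From feedback bits to activity bits

Generate $\mathcal G$ by choosing a uniform set $\mathcal U\subseteq[N]$ of size $2K$, and then a uniform vector $\mathbf s\in\{0,1\}^{\mathcal U}$ of weight $K$. For each slot, draw in advance the feedback that it would give for either noiseless value. Let $\omega$ consist of $\mathcal U$ and these draws.

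Let $m$ be an integer with
$$
\max\{2r,4\sqrt K\}\le m\le K/8, \tag{9}
$$
and put $\gamma=m/K$ and $Q=\lceil\gamma^{-2}\rceil\le K/8$.

Given $\omega$, define for each $i\in\mathcal U$ a tree $\mathcal T_i$ that queries $\mathbf s$ and never repeats a query. It first queries $s_i$, and outputs *absent* if $s_i=0$. Otherwise it simulates the decoder of user $i$.

To evaluate a slot, the tree first checks whether a user already known to be active transmits there. If not, it queries the unexamined users of that slot until it finds an active one or exhausts them. If the simulation needs more than $Q$ queries, the tree stops after $Q$ and outputs *timeout*.

Let $\tau_i$ be the number of queries made. Each query returns $1$ with conditional probability at least $(K-Q)/(2K)\ge1/3$. The tree finds at most $s_i(1+L_i)$ ones. Therefore
$$
\mathbb E\sum_i\tau_i\le3K(1+\bar L). \tag{10}
$$
Let $Z$ count the pairs of trees that output the same group. On inputs of weight $K$, it is at most the number of colliding pairs in the scheme.

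### B. Adding active users

Fix $\omega$ and the values of at most $K/2$ coordinates of $\mathbf s$. Call the other coordinates *free*. Let $P$ and $P'$ be uniform over the completions of weight $K$ and $K+m$, respectively.

**Lemma 3.** *For an absolute constant $C$,*
$$
\frac m2\le C\gamma^2\,\mathbb E_P\sum_i\tau_i+e^{C\sqrt{\log K}}\,\mathbb E_PZ+1 .
$$

*Proof.* Under $P'$, exactly $K+m$ trees are not absent, while there are only $K+r$ groups. Thus
$$
\#\{\text{timeouts}\}+Z\ge m-r\ge m/2. \tag{11}
$$

Consider any history of at most $2Q$ queries. Let $p$ and $p'$ be the conditional probabilities, under the two laws, that a new free coordinate equals $1$. At most $3K/4$ coordinates are fixed or queried, so
$$
1/8\le p\le p'\le15/16,\qquad p'-p\le\gamma .
$$
Hence one query changes the log-likelihood ratio by $O(\gamma)$, and its relative entropy in either direction is $O(\gamma^2)$.

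*Timeouts.* By the chain rule, the relative entropy of the leaf of $\mathcal T_i$ under $P$ with respect to $P'$ is at most $C\gamma^2\mathbb E_P\tau_i$. Relative entropy dominates squared Hellinger distance. It therefore dominates $(\sqrt{P'(B)}-\sqrt{P(B)})^2$ for every set $B$ of leaves. Since $P(\mathcal T_i\text{ times out})\le\mathbb E_P\tau_i/Q$, we obtain
$$
P'(\mathcal T_i\text{ times out})\le2\,\mathbb E_P\tau_i/Q+C\gamma^2\mathbb E_P\tau_i\le C\gamma^2\mathbb E_P\tau_i .
$$

*Collisions.* Run $\mathcal T_i$ and then $\mathcal T_j$ without repeating queries, and let $v$ be the joint leaf. Under $P'$, the quantity $\log(P'(v)/P(v))$ is a sum of at most $2Q$ increments. They have size $O(\gamma)$ and conditional mean $O(\gamma^2)$. Since $Q\gamma^2\le2$, Azuma's inequality shows that the sum exceeds $C\sqrt{\log K}$ with probability at most $K^{-3}$. Summing over fewer than $2K^2$ pairs gives
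$$
\mathbb E_{P'}Z\le e^{C\sqrt{\log K}}\,\mathbb E_PZ+1 .
$$
Taking expectations in (11) proves the lemma. ∎

*Proof of part (a).* Take $m=2r+\lceil4\sqrt K\rceil\le5(r+\sqrt K)$. If $m>K/8$, the claim is trivial for $c\le1/40$. Otherwise apply Lemma 3 with no fixed coordinates, and average over $\omega$. By (10),
$$
\frac m2\le\frac{Cm^2}K(1+\bar L)+e^{C\sqrt{\log K}}K^\beta+1 .
$$
The last two terms are $o(\sqrt K)$. Hence $1+\bar L\ge K/(4Cm)$, as required. ∎

### C. Constant error probability

At constant error, the bound (1) on $D$ is too weak. The next lemma replaces it when no coordinate is read too often. We keep the notation of Section B.

**Lemma 4.** *Suppose that, under $P$, every free coordinate is queried by at most $\Delta$ trees in expectation, where $\Delta\ge1$. If $P(Z>0)\le10^{-3}$, then $\mathbb E_PZ\le C(Q\Delta)^2$.*

*Proof.* Let $v$ assign values to at most $2Q$ free coordinates. Couple $\mathbf s\sim P$ with $\mathbf s^v\sim P(\cdot\mid v)$ as follows. Overwrite these coordinates by $v$. Then restore the weight by flipping uniformly chosen ones, or zeros, among the other free coordinates.

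At most $2Q$ flips are needed, and at least $K/4$ coordinates of each value are available. Given $\mathbf s$, each of them is thus flipped with probability at most $8Q/K$. A tree changes its output only if its path on $\mathbf s$ meets a changed coordinate. So the expected number of changed outputs is at most
$$
2Q\Delta+(8Q/K)\,2K\Delta=18Q\Delta=:b .
$$

Let $F_z$ count the trees that output group $z$. Put $\nu=\max_z\mathbb E_PF_z$ and $B=\max\{b,\nu\}$. Keep each tree independently with probability $\theta=1/(8B)$.

Condition on keeping trees $i$ and $j$, and on a joint leaf $v$ at which both output $z$. In the coupling, a second collision among kept trees requires one of three events:

- $Z(\mathbf s)>0$;
- another kept tree changes its output;
- another kept tree outputs $z$ on $\mathbf s$.

Their total probability is at most $10^{-3}+\theta b+\theta\nu<1/2$. The events that a given pair is the only kept colliding pair are disjoint, and each implies $Z>0$. Hence $\frac12\theta^2\mathbb E_PZ\le10^{-3}$, that is,
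$$
\mathbb E_PZ\le0.128\,B^2. \tag{12}
$$

Let $z$ attain $\nu$. The coupling gives $\mathbb E_P[F_z\mid v]\ge\nu-b$ for every leaf $v$ of a single tree. Summing over all trees and their leaves with output $z$,
$$
2\,\mathbb E_PZ\ge\mathbb E_P[F_z(F_z-1)]\ge\nu(\nu-b-1).
$$
If $\nu\ge4b$, this gives $\mathbb E_PZ\ge B^2/4$, contradicting (12). Thus $B\le4b$, and (12) proves the lemma. ∎

*Proof of part (b).* Fix $0<\varepsilon<1/7$, and suppose that $1+\bar L\le\lambda:=K^{1/7-\varepsilon}$. Take $m=\lfloor\kappa K/\lambda\rfloor$, where $\kappa>0$ is a small absolute constant. Then (9) holds and $Q=O(\lambda^2)$. Put $\Delta=60\lambda$, and let $d_u$ count the trees that query coordinate $u$.

Reveal $\omega$. Then repeatedly reveal the first unrevealed coordinate $u$ for which the conditional mean of $d_u$ exceeds $\Delta$. Stop when there is none, or when $\lfloor K/2\rfloor$ coordinates have been revealed. If $n$ coordinates are revealed, the tower property and (10) give
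$$
\Delta\,\mathbb En\le\mathbb E\sum_ud_u\le3K\lambda .
$$
Markov's inequality now gives three bounds:

- The process reaches $\lfloor K/2\rfloor$ coordinates with probability at most $1/5$.
- The final conditional mean of $\sum_i\tau_i$ exceeds $12K\lambda$ with probability at most $1/4$.
- The final conditional probability of $Z>0$ exceeds $10^{-3}$ with probability at most $1/10$.

Fix an outcome for which none of these events occurs. The conditional law of $\mathbf s$ is a law $P$ as in Section B, and Lemma 4 gives $\mathbb E_PZ=O(\lambda^6)$. Lemma 3 then yields
$$
m/2\le12C\kappa m+K^{o(1)}\lambda^6 .
$$
Choose $\kappa$ so that $12C\kappa\le1/4$. It follows that $K\le K^{o(1)}\lambda^7$, which is false for large $K$. ∎

## Appendix C: Proof of Theorem 3

### A. Two decoders and one extra user

Fix $0<\varepsilon<1$, and suppose that $2L_{\max}\le Q:=\lfloor(1-\varepsilon)K\log_2K\rfloor$. Draw users $u_1,u_2,\dots$ independently and uniformly from $[N]$. In *system $k$*, the active set is $\{u_1,\dots,u_k\}$. Write $\Pr_k$ and $\mathbb E_k$ for this system, and let $\mathcal E$ be the event that $u_1$ and $u_2$ output the same group.

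By the pigeonhole principle and symmetry,
$$
\Pr\nolimits_{K+1}(\mathcal E)\ge\tbinom{K+1}2^{-1}.
$$
The first $K$ users are distinct except with probability at most $K^2/N\le K^{-3}$, so
$$
\Pr\nolimits_K(\mathcal E)\le D\tbinom K2^{-1}+K^{-3}.
$$
It therefore suffices to prove
$$
\Pr\nolimits_K(\mathcal E)\ge\tfrac14\Pr\nolimits_{K+1}(\mathcal E)-o(K^{-2}), \tag{13}
$$
since this forces $D\ge\frac14-o(1)$. We fix the noise as in Appendix B and prove (13) uniformly over its values.

Let $h_2$ denote binary entropy in bits. Choose $0<\eta<1/8$ such that
$$
(1-\varepsilon)(1+h_2(4\eta))<(1-\eta)(1-\varepsilon/2). \tag{14}
$$
Call the indices up to $k_0=K-\lfloor\eta K\rfloor$ *early*, and the others *late*. Put $J=K+1-k_0$.

The *transcript* $v$ consists of $u_1$, $u_2$ and the noiseless values of the at most $Q$ slots that they read. It determines $\mathcal E$. Among these slots, consider those in which all early users are silent. Let $R\subseteq[N]$ be the set of users that transmit in none of them. It contains every early user. Put $\mu=|R|/N$, and let $n$ count the late indices of the system whose user lies in $R$.

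Suppose $k\ge k_0$ and $u_{k+1}\in R$ in either system $k$ or system $k+1$. Then the presence of $u_{k+1}$ changes no value that is read, so the two systems have the same $v$ and $R$. By symmetry among late indices, every nonnegative function $\varphi$ satisfies
$$
\mathbb E_{k+1}\big[n\,\varphi(v,R,n-1)\big]=(k+1-k_0)\,\mathbb E_k\big[\mu\,\varphi(v,R,n)\big]. \tag{15}
$$
In particular,
$$
\Pr\nolimits_K(\mathcal E)=\mathbb E_{K+1}\Big[\mathbf 1_{\mathcal E}\,\frac n{J\mu}\Big]. \tag{16}
$$

### B. The set $R$ is large

Work in system $K+1$, and put $\theta=K^{-1+\varepsilon/2}$. Call a read slot *exceptional* if its noiseless value is $1$ but all early users are silent in it.

Condition on $u_1$, $u_2$ and the multiset of the other users. This fixes the transcript, and leaves the order of the other users uniform. Each read slot is then exceptional with probability at most $J/(K-1)\le2\eta$. Let $\mathcal F$ be the event that at most $4\eta Q$ slots are exceptional. Markov's inequality gives
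$$
\Pr\nolimits_{K+1}(\mathcal E\cap\mathcal F)\ge\tfrac12\Pr\nolimits_{K+1}(\mathcal E). \tag{17}
$$

The transcript and the exceptional slots determine $R$. Given only $u_1$ and $u_2$, the set $R$ therefore belongs, on $\mathcal F$, to a fixed family of at most $2^{Q(1+h_2(4\eta))}$ sets. It also contains the independent users $u_3,\dots,u_{k_0}$. A union bound and (14) give
$$
\Pr\nolimits_{K+1}(\mathcal F,\ \mu<\theta)\le2^{Q(1+h_2(4\eta))}\theta^{k_0-2}\le e^{-K}. \tag{18}
$$

### C. The set $R$ contains many late users

Put $t=\lfloor J\theta/4\rfloor=\Theta(K^{\varepsilon/2})$, and define
$$
b_i=\Pr\nolimits_{K+1+i}\big(\mu\ge\theta,\ n\le J\mu/2+i\big).
$$
For $0\le i<t$, apply (15) with $k=K+1+i$, taking $\varphi$ to be the indicator of this event divided by $\mu$. We obtain
$$
Jb_i\le\Big(\frac J2+\frac{i+1}\theta\Big)b_{i+1}\le\frac34Jb_{i+1}.
$$
Hence $b_0\le(3/4)^t$. Together with (16)–(18), this gives
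$$
\Pr\nolimits_K(\mathcal E)\ge\tfrac12\Big(\tfrac12\Pr\nolimits_{K+1}(\mathcal E)-e^{-K}-(3/4)^t\Big).
$$
This proves (13), and hence part (a).

### D. A matching construction

Put $a=\lceil\log_2(K\log K)\rceil$. Give each user a uniform bucket in $[K]$ and a uniform label in $[2^a]$, independently. For every bucket and every interval of labels, provide one slot in which exactly the corresponding users transmit. Then $T\le K4^a=O(K^3\log^2K)$.

The occupied labels of a bucket can be listed by repeatedly testing the remaining range and bisecting to find its least occupied label. This takes at most $a+1$ reads per occupied label, and one more per bucket.

Order the addresses lexicographically. A user in the first $\lceil K/2\rceil$ buckets lists all buckets up to and including its own, and outputs the rank of its address among the occupied ones. Every other user lists the buckets from the right, and outputs $K+1$ minus its rank from the right. At most $K$ addresses are occupied, so users with distinct addresses receive distinct groups.

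Cap each decoder at
$$
(K/2+K^{2/3})(a+1)+K=(\tfrac12+o(1))K\log_2K
$$
reads, with output $1$ if it has not finished. By Hoeffding's inequality, the cap affects an active user with probability $e^{-\Omega(K^{1/3})}$. The mean of $D$ over the code is therefore at most
$$
\binom K2\Big(\frac1{K2^a}+e^{-\Omega(K^{1/3})}\Big)\le\frac1{\log K}.
$$
Some code does at least as well as the mean, which proves part (b). ∎
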